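\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KK}{\mathfrak{K}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\jb}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{\textbf{Estimating irregular functionals of trawl processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ observations of a trawl process at distance $\Delta_n$, the plug-in estimator of $\int_s^t g(a(u))\dd u$, where $a$ is the trawl function, is known to be asymptotically Gaussian at rate $\sqrt{n\Delta_n}$ for twice continuously differentiable $g$ of polynomial growth. We ask how much of this smoothness is needed when $a$ is smooth and strictly decreasing, with short or long memory. Suppose that the L\'evy seed has an exponential moment, and that it has a Gaussian part or a L\'evy density bounded below on some interval. If $n\Delta_n^2$ is bounded and $0<s<t$, we prove that the central limit theorem holds, at the same rate and without bias, for every bounded Borel function $g$ having $a(s)$ and $a(t)$ as Lebesgue points. The condition on $n\Delta_n^2$ is necessary. Integer-valued trawl processes behave differently. Under the same sampling scheme, and with more than four moments, the theorem holds for all bounded H\"older functions of exponent above $1/2$ and fails at exponent $1/2$.
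\end{abstract}

\section{Introduction}

A trawl process $X$ records the mass that a L\'evy basis $L$ assigns to a set sliding along the time axis. The shape of the set is given by a non-increasing function $a$, the \emph{trawl function}. The L\'evy seed $L'$ of the basis fixes the type of the marginal law, and $a$ fixes the serial dependence. When $\mathrm{Var}(L')=1$,
\[
\mathrm{Cov}(X_0,X_h)=\int_h^\infty a(u)\dd u,\qquad h\ge0 .
\]
One construction thus covers counts, positive data and Gaussian data, with short or long memory; see \cite{BBV,BLSV}.

Parametric inference for these processes is developed in \cite{BLSV,BenLSV,DRR}, among others. In the Poisson case, estimating $a$ amounts to estimating the service time law of an $M/G/\infty$ queue \cite{Gold}. For a general seed, Sauri and Veraart \cite{SV} introduced a non-parametric estimator based on $(X_{k\Delta_n})_{k\le n}$, where $\Delta_n\to0$ and $n\Delta_n\to\infty$. Sauri \cite{Sauri} used a variant $\hat a$ of it to estimate
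\[
\Psi_t(g)=\int_0^t g(a(u))\dd u\qquad\text{and}\qquad \Lambda_t(g)=\int_t^\infty g(a(u))\dd u ,
\]
and obtained central limit theorems (CLTs) at rate $\sqrt{n\Delta_n}$ that allow for long memory. They require $g\in\mathcal C^2$. Their proofs start from a Taylor expansion of $g$, and the asymptotic variance is written in terms of $g'$.

The functionals themselves make sense without any regularity of $g$. For example, $\Lambda_0(\one_B)$ is the time that $a$ spends in a Borel set $B$. This paper asks how smooth $g$ has to be for the CLT to hold. One might expect a good deal of smoothness to be needed, as it is assumed in the corresponding theorems for volatility \cite{JR} and for monotone densities \cite{MS}. For volatility, the rates obtained in \cite{LTT} for indicator functions are slower. The indicator of a half-line can be handled by the delta method \cite{CFG}. For a general Borel set $B$, however, the map $a\mapsto\Psi_t(\one_B)$ is not even continuous in the uniform norm.

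\subsection*{Main contributions}

We work with smooth, strictly decreasing trawl functions and seeds with more than four moments (Assumption \ref{A1}), and we leave the estimators of \cite{Sauri} unchanged. The answer depends on the arithmetic of the seed.

Suppose that the seed has an exponential moment, and that it has a Gaussian part or a L\'evy density bounded below on an interval. If $n\Delta_n^2$ is bounded, the CLT holds for bounded Borel functions $g$ (Theorem \ref{T1}). The only conditions on $g$ concern the two ends of the range of integration: a Lebesgue point at a positive lag, and local H\"older continuity of exponent above $1/2$ at lag zero. If $n\Delta_n^2$ is unbounded, the CLT fails for some bounded continuous $g$, whatever the seed (Theorem \ref{T2}).

For every seed, the CLT holds for bounded $\beta$-H\"older functions if $\beta>1/2$ and $n\Delta_n^{1+2\beta}\to0$ (Theorem \ref{T3}). For compound Poisson seeds with integer jumps it fails at $\beta=1/2$, however densely one samples (Theorem \ref{T4}).

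The following picture guides the proofs. As a function of the lag, $\hat a$ locally resembles a random walk with drift $a'$ and diffusivity of order $1/(n\Delta_n)$. Its occupation measure therefore behaves like a renewal measure, and our two classes of seeds correspond to the spread-out and the lattice cases of renewal theory \cite{Stone}. Since $\hat a$ is a quadratic form of dependent data, it has no independent increments to work with. We prove the required renewal estimate directly (Lemma \ref{L6}).

Several ideas come from elsewhere. Noise is known to smooth integrals of irregular functions \cite{CG,Davie}. Second moments of occupation functionals are bounded through two-point densities in \cite{Alt} and the works cited there. The form of our limit is familiar from linear combinations of order statistics \cite{CGJ}. The local expansions use the cumulant method \cite{SS} and a conditional Cram\'er condition in the spirit of \cite{GH}.

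\subsection*{Outline of the paper}

Section 2 fixes the notation. Section 3 states the limit theorems and applies them to the occupation measure of $a$. Section 4 contains the proofs, apart from a computation of cumulants, which is placed in the appendix.

\section{Preliminaries}

We write $\jb{x}=1+|x|$, and $\|\cdot\|_p$ for the norm of $L^p(\R)$. The centred normal density with covariance matrix $\Gamma$ is denoted by $\nn_\Gamma$. A point $x$ is a \emph{Lebesgue point} of $g$ if $h^{-1}\int_{x-h}^{x+h}|g(y)-g(x)|\dd y\to0$ as $h\downarrow0$. Continuity points have this property, and so does almost every point if $g$ is locally integrable.

Let $L$ be a homogeneous L\'evy basis on $\R^2$. This is an independently scattered random measure with $\E e^{izL(B)}=e^{\mathrm{Leb}(B)\psi(z)}$, where $\psi$ is the characteristic exponent of an infinitely divisible variable $L'$, the \emph{seed}. We denote by $b^2$ its Gaussian variance, by $\nu$ its L\'evy measure and by $\KK_p$ its $p$th cumulant. We always take $\KK_2=1$. For a continuous, non-increasing and integrable $a:[0,\infty)\to[0,\infty)$, the trawl process is
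\[
X_t=L(A_t),\qquad A_t=\{(r,y):r\le t,\ 0\le y\le a(t-r)\}.
\]

\section{Estimating irregular functionals of trawl functions}

We observe $(X_{k\Delta_n})_{k=0}^n$, where $\Delta_n\to0$ and $n\Delta_n\to\infty$. Put $\delta_kX=X_{(k+1)\Delta_n}-X_{k\Delta_n}$ and $\bar X_n=n^{-1}\sum_{k=0}^{n-1}X_{k\Delta_n}$. The estimators of \cite{Sauri} are
\begin{gather*}
\hat a(u)=-\frac1{n\Delta_n}\sum_{k=l}^{n-1}(X_{(k-l)\Delta_n}-\bar X_n)\delta_kX,\qquad l\Delta_n\le u<(l+1)\Delta_n,\\
\Psi^n_t(g)=\Delta_n\sum_{l=0}^{[t/\Delta_n]-1}g(\hat a(l\Delta_n)),\qquad
\Lambda^n_t(g)=\Delta_n\sum_{l=[t/\Delta_n]}^{n-1}g(\hat a(l\Delta_n)).
\end{gather*}
For $0\le s<t$ we study the normalised error
\[
Z^n_{s,t}(g)=\sqrt{n\Delta_n}\Big(\Psi^n_t(g)-\Psi^n_s(g)-\int_s^tg(a(u))\dd u\Big).
\]

\subsection{Limit theorems for $\Psi^n(g)$}

\begin{assumption}\label{A1}
We have $a(s)=\int_s^\infty\phi(u)\dd u$, where $\phi:[0,\infty)\to(0,\infty)$ is of class $\mathcal C^2$, $\phi'$ and $\phi''$ are bounded, $\phi'$ is integrable, and $\phi(u)=\OO(u^{-\alpha-1})$ as $u\to\infty$ for some $\alpha>1$. Moreover, $\E|L'|^{r_0}<\infty$ for some $r_0>4$.
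\end{assumption}

This covers the exponential trawl and $a(u)=c(1+u/\lambda)^{-H}$ for every $H>1$, including the long memory range $H\le2$.

We first describe the limit. Let $a_o(x)=\mathrm{sgn}(x)a(|x|)$ and $R(h)=\int_\R a_o(x)a_o(x+h)\dd x$. Let $\G$ be a centred Gaussian process with covariance
\[
\Sigma_a(s,t)=\KK_4\,a(s\vee t)+R(t-s)-R(t+s),\qquad s,t\ge0 .
\]
This is the function $\Sigma_a$ of \cite{Sauri}, in whose notation $\tilde\sigma_2(s,t)=R(t-s)$ and $\tilde\sigma_3(s,t)=-R(t+s)$. By \cite[Theorem 5]{Sauri}, if Assumption \ref{A1} holds, $n\Delta_n^3\to0$, and $g\in\mathcal C^2$ has a bounded second derivative, then
\begin{equation}\label{smooth}
Z^n_{s,t}(g)\overset{d}{\to}\int_s^tg'(a(u))\G_u\,\dd u .
\end{equation}
For $h\ge0$ we have $R(h)=2\int_0^\infty a(x)a(x+h)\dd x-\int_0^ha(x)a(h-x)\dd x$. Thus $R$ is even, of class $\mathcal C^3$ on $[0,\infty)$, and $R'(0+)=-2a(0)^2$. Computing $\partial_s\partial_t\Sigma_a$ as a measure gives, for step functions $f$,
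\begin{equation}\label{wiener}
\E\Big(\int f\,\dd\G\Big)^2=\int f^2\,(4a(0)^2+\KK_4\phi)\dd u-\iint f(u)f(v)\big[R''(|u-v|)+R''(u+v)\big]\dd u\dd v .
\end{equation}
Hence $\int_s^tf\,\dd\G$ extends continuously to $f\in L^2[s,t]$. With $\dd(\G/\phi)=\phi^{-1}\dd\G-\phi'\phi^{-2}\G\,\dd u$, we define
\[
Z_{s,t}(g)=\int_s^tg(a(u))\,\dd\frac{\G_u}{\phi(u)}+g(a(s))\frac{\G_s}{\phi(s)}-g(a(t))\frac{\G_t}{\phi(t)} .
\]
This variable is centred Gaussian, and
\begin{equation}\label{Zbound}
\E Z_{s,t}(g)^2\le C\Big(\int_{a(t)}^{a(s)}g(x)^2\dd x+g(a(s))^2+g(a(t))^2\Big).
\end{equation}
For smooth $g$, an integration by parts shows that it equals the limit in \eqref{smooth}. Our question is therefore for which $g$ we have
\begin{equation}\label{CLT}
Z^n_{s,t}(g)\overset{d}{\to}Z_{s,t}(g).
\end{equation}

\begin{assumption}\label{A2}
We have $\E e^{\delta|L'|}<\infty$ for some $\delta>0$. In addition, either $b>0$, or $\nu$ dominates a positive multiple of the Lebesgue measure on some non-empty open interval.
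\end{assumption}

Gaussian, gamma, inverse Gaussian and normal inverse Gaussian seeds satisfy this assumption. The following is our main result.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\sup_nn\Delta_n^2<\infty$. Let $g:\R\to\R$ be a bounded Borel function.
\begin{enumerate}
\item If $0<s<t$, and $a(s)$ and $a(t)$ are Lebesgue points of $g$, then \eqref{CLT} holds. When $b>0$, the function $g$ may be square integrable instead of bounded.
\item If $t>0$, $a(t)$ is a Lebesgue point of $g$, and $g$ is H\"older continuous of some exponent $\beta>1/2$ in a neighbourhood of $a(0)$, then \eqref{CLT} holds with $s=0$.
\end{enumerate}
\end{theorem}

The sampling condition cannot be weakened.

\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold, let $0\le s<t$, and suppose that $\sup_nn\Delta_n^2=\infty$. Then there is a bounded continuous $g$ for which $(Z^n_{s,t}(g))_n$ is not tight.
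\end{theorem}

Without Assumption \ref{A2}, slightly more than half a derivative suffices.

\begin{theorem}\label{T3}
Let Assumption \ref{A1} hold. Let $g$ be bounded and $\beta$-H\"older on $\R$, with $1/2<\beta\le1$. If $n\Delta_n^{1+2\beta}\to0$, then \eqref{CLT} holds for all $0\le s<t$.
\end{theorem}

The exponent $1/2$ is the exact threshold for integer-valued trawl processes, such as those with Poisson, negative binomial or Skellam marginals.

\begin{theorem}\label{T4}
Let Assumption \ref{A1} hold, let $L'$ be compound Poisson with integer jumps, and let $0\le s<t$. For every sampling scheme there is a bounded $\frac12$-H\"older function for which \eqref{CLT} fails. There is also a bounded $g$, H\"older of every exponent below $1/2$, for which $(Z^n_{s,t}(g))_n$ is not tight.
\end{theorem}

\begin{remark}
Unlike \cite[Theorem 5]{Sauri}, our results concern fixed $s$ and $t$. For a Borel $g$, the term $g(a(t))\G_t/\phi(t)$ need not be c\`adl\`ag in $t$. We also assume more smoothness of $\phi$ than \cite{Sauri} does. The condition at $a(0)$ in Theorem \ref{T1} is there because our local expansions stay away from lag zero, where $\G$ degenerates for Gaussian seeds. We do not claim that this condition, the exponential moment, or the sampling condition of Theorem \ref{T3} is optimal.
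\end{remark}

\subsection{The occupation measure of the trawl function}

Theorem \ref{T1} carries over to $\Lambda^n$ for test functions that vanish near the origin. No truncation of the lags is needed.

\begin{corollary}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\sup_nn\Delta_n^2<\infty$, and let $s\ge0$. Let $g$ be a bounded Borel function that vanishes near $0$ and has $a(s)$ as a Lebesgue point. If $s=0$, assume that $g$ is H\"older of exponent above $1/2$ near $a(0)$. Then, for any sufficiently large $t$,
\[
\sqrt{n\Delta_n}\,\big(\Lambda^n_s(g)-\Lambda_s(g)\big)\overset d\to Z_{s,t}(g).
\]
In particular, for every Borel set $B$ whose closure lies in $(0,a(0))$,
\[
\sqrt{n\Delta_n}\,\Big(\Delta_n\#\{0\le l<n:\hat a(l\Delta_n)\in B\}-\mathrm{Leb}\{u:a(u)\in B\}\Big)
\]
has a centred Gaussian limit.
\end{corollary}

\begin{proof}
Let $g=0$ on $[-\delta,\delta]$, and take $t>s$ with $a(t)<\delta/4$. Then $\Lambda_t(g)=0$, so by Theorem \ref{T1} it suffices to show that $\sqrt{n\Delta_n}\,\Lambda^n_t(g)\to0$ in probability.

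Define $\tilde a$ like $\hat a$, with $\E X_0$ in place of $\bar X_n$. Then $0\le\E\tilde a(l\Delta_n)\le a(l\Delta_n)$. Since $\E|L'|^8<\infty$, \cite[Lemma 3]{Sauri} gives $\E|\tilde a(l\Delta_n)-\E\tilde a(l\Delta_n)|^4\le C(n\Delta_n)^{-2}$ uniformly in $l<n$. Moreover,
\[
(\hat a-\tilde a)(l\Delta_n)=(n\Delta_n)^{-1}(\bar X_n-\E X_0)(X_{n\Delta_n}-X_{l\Delta_n})
\]
has fourth moment $\OO((n\Delta_n)^{-4})$. Hence $\PP(|\hat a(l\Delta_n)|>\delta)\le C(n\Delta_n)^{-2}$ for $l\ge[t/\Delta_n]$, and $\E|\Lambda_t^n(g)|\le C/(n\Delta_n)$.
\end{proof}

\section{Proofs}

We first write $\hat a$ as a quadratic form of the L\'evy basis and bound its cumulants. This is enough for Theorems \ref{T2}--\ref{T4}. For Theorem \ref{T1} we then expand the joint density of $\hat a$ at two lags, and sum the expansion over all pairs of lags.

Assumption \ref{A1} is in force, and $n$ is large. We write
\[
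\Delta=\Delta_n,\qquad S=n\Delta,\qquad\eps=S^{-1/2},\qquad[x]_n=[x/\Delta]\Delta .
\]
Constants $c,C>0$ may change from line to line. They may depend on $a$, on the seed and on a fixed bounded range of lags, but not on $n$ or on the lags within that range.

\subsection{Preliminary estimates and decompositions}

A point $(r,y)$ with $0<y<a(0)$ lies in $A_t$ exactly when $\omega^+\le t\le\omega^-$, where $\omega^+=r$ and $\omega^-=r+a^{-1}(y)$. We use these entrance and exit times $\omega=(\omega^+,\omega^-)$ as coordinates. The Lebesgue measure becomes
\[
m(\dd\omega)=\phi(\omega^--\omega^+)\,\dd\omega^+\dd\omega^-,
\]
with $\phi=0$ on $(-\infty,0)$. Both marginals of $m$ equal $a(0)\mathrm{Leb}$. We discard the null set where $\omega^+$ or $\omega^-$ lies in $\Delta\mathbb Z$. The centred basis $\tilde L=L-\E L$ satisfies $\cum(\tilde L(f_1),\dots,\tilde L(f_p))=\KK_p\int f_1\cdots f_p\,\dd m$ for $p\ge2$.

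By a \emph{kernel} we mean a symmetric finite sum $K=\sum_if_i\otimes f_i'$ of products of integrable simple functions. We put $Q(K)=\sum_i\tilde L(f_i)\tilde L(f_i')$ and
\[
\|K\|_*=\sup|K|+\sup_\omega\int|K(\omega,\cdot)|\dd m,\qquad
\|K\|_\circ=\iint|K|\,\dd m\,\dd m+\int|K(\omega,\omega)|m(\dd\omega).
\]

\begin{lemma}\label{L1}
If $r\ge2$ and $\E|L'|^{2r}<\infty$, then
\[
|\cum(Q(K_1),\dots,Q(K_r))|\le C_r\|K_1\|_\circ\prod_{i=2}^r\|K_i\|_* .
\]
If $L'$ has an exponential moment, one can take $C_r=(Cr^4)^r$.
\end{lemma}

\begin{proof}
By the formula of Leonov and Shiryaev \cite{LS} for cumulants of products, the cumulant equals
\begin{equation}\label{diagram}
\sum_\pi\prod_{B\in\pi}\KK_{|B|}\int\prod_{i=1}^rK_i(\omega_{B(i,1)},\omega_{B(i,2)})\prod_{B\in\pi}m(\dd\omega_B).
\end{equation}
Here $B(i,j)$ is the block containing $(i,j)$. The sum is over the partitions $\pi$ of $\{1,\dots,r\}\times\{1,2\}$ without singletons for which the multigraph on $\pi$ with edges $\{B(i,1),B(i,2)\}$, $i\le r$, is connected.

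Choose a spanning tree that contains the first edge, unless that edge is a loop. Bound the kernels $K_i$, $i\ge2$, outside the tree by their suprema, and integrate from the leaves towards the first edge. This bounds each integral by $\|K_1\|_\circ\prod_{i\ge2}\|K_i\|_*$. There are at most $(2r)^{2r}$ partitions. Under an exponential moment $|\KK_p|\le C^pp!$, so $\prod_B|\KK_{|B|}|\le C^{2r}(2r)!$.
\end{proof}

Let $Y_k=X_{k\Delta}-\bar X_n$. We claim that
\begin{equation}\label{identity}
S\hat a(l\Delta)=\frac12\sum_{\substack{0\le j,k<n\\|j-k|\le l}}\delta_jX\,\delta_kX+Y_0Y_l-\frac12(Y_0^2+Y_n^2).
\end{equation}
For $l=0$ this follows from $2Y_k\delta_kX=Y_{k+1}^2-Y_k^2-(\delta_kX)^2$. On passing from $l-1$ to $l$, both sides increase by $\sum_{k=l}^{n-1}\delta_{k-l}X\,\delta_kX+Y_0\,\delta_{l-1}X$.

Put $f_k=\one\{\omega^+\le k\Delta\le\omega^-\}$ and $y_k=f_k-n^{-1}\sum_{j=0}^{n-1}f_j$. Then $Y_k=\tilde L(y_k)$ and $\delta_kX=\tilde L(f_{k+1}-f_k)$, with $f_{k+1}-f_k=\one\{[\omega^+]_n=k\Delta\}-\one\{[\omega^-]_n=k\Delta\}$. For $u=l\Delta$, identity \eqref{identity} thus reads $S\hat a(u)=Q(K_u)$, where $K_u=K_u^0+K_u^1$ and
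\begin{align*}
K^0_u(\omega_1,\omega_2)&=\frac12\sum_{\sigma,\sigma'=\pm}\sigma\sigma'\,\one\big\{\omega_1^\sigma,\omega_2^{\sigma'}\in[0,S),\ |[\omega_1^\sigma]_n-[\omega_2^{\sigma'}]_n|\le u\big\},\\
K^1_u&=\tfrac12\,(y_0\otimes y_l+y_l\otimes y_0-y_0\otimes y_0-y_n\otimes y_n).
\end{align*}

\begin{lemma}\label{L2}
Let $0\le s<t$ be points of $\Delta\mathbb Z$ in a bounded range, and let $\tau=t-s$. Then $\|K^0_s\|_*$, $\|K^1_s\|_*$ and $\|K^1_s\|_\circ$ are bounded, and
\[
\|K^0_s\|_\circ\le CS,\qquad\|K_t^0-K_s^0\|_\circ\le CS\tau,\qquad\|K_t^1-K_s^1\|_\circ\le C\tau .
\]
Moreover, $\E\hat a(s)=a(s)+\eps^2\mu_n(s)$, where $\mu_n$ is defined for all real lags and $|\mu_n|\le C(1+S\Delta)$. The Lipschitz constant of $\mu_n$ obeys the same bound.
\end{lemma}

\begin{proof}
The bounds on the integrals of $K^0$ off the diagonal follow from the form of the marginals of $m$. On the diagonal, $K_s^0$ vanishes unless $\omega^+$ or $\omega^-$ lies in $[0,S)$. Likewise, $K_t^0-K_s^0$ vanishes there unless $\omega^+\in[0,S)$ and $[\omega^-]_n-[\omega^+]_n\in(s,t]$, and this set has measure at most $\|\phi\|_\infty S\tau$. For $K^1$, use $|y_k|\le1$, $\int|y_k|\dd m\le2\int a$ and $\int|y_k-y_j|\dd m\le2a(0)|k-j|\Delta$.

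Finally, let $a_n(u)=\int_0^1a(u+\vartheta\Delta)\dd\vartheta$. Since $\mathrm{Cov}(X_{(k-l)\Delta},\delta_kX)=-\Delta a_n(l\Delta)$, the formula for the mean holds with
\[
\mu_n(u)=S\,(a_n(u)-a(u))-u\,a_n(u)+\mathrm{Cov}(\bar X_n,X_S-X_u).
\]
The bounds on $\mu_n$ follow because $a$, $\phi$ and the autocovariance are bounded and Lipschitz.
\end{proof}

Lemmas \ref{L1} and \ref{L2} give, for real lags $u,v$ in a bounded range,
\begin{equation}\label{var}
\begin{gathered}
\mathrm{Var}\,\hat a(u)\le C\eps^2,\qquad\mathrm{Var}(\hat a(u)-\hat a(v))\le C\eps^2(|u-v|+\Delta),\\
|\E\hat a(u)-a(u)|\le C(\Delta+\eps^2).
\end{gathered}
\end{equation}

Call $g$ \emph{approximable} on $[s,t]$ if there are $g_k\in\mathcal C^2$, each with a bounded second derivative, such that
\[
\lim_k\limsup_n\E|Z^n_{s,t}(g-g_k)|=0\qquad\text{and}\qquad\lim_k\E Z_{s,t}(g-g_k)^2=0 .
\]
Sums of approximable functions are approximable. If $n\Delta^3\to0$, every approximable $g$ satisfies \eqref{CLT}, by \eqref{smooth} and \cite[Theorem 3.2]{Bill}.

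\subsection{Proof of Theorems \ref{T2}--\ref{T4}}

Both counterexamples are random series. We use the fact that if $\xi$ is a symmetric sign independent of $(V,V')$, then
\begin{equation}\label{sign}
\PP(|V'+\xi V|\ge x)\ge\tfrac12\PP(|V|\ge x).
\end{equation}
All signs below are independent of each other and of $X$.

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\chi_j(x)=(1-|x/\Delta^2-j|)^+$ and $h_n=\sum_{j\in\mathbb Z}\xi_{n,j}\chi_j$. This function is continuous and bounded by $1$. We have $Z^n_{s,t}(h_n)=\sqrt S\sum_j\xi_{n,j}(\hat\lambda_j-\lambda_j)$, where
\[
\hat\lambda_j=\Psi_t^n(\chi_j)-\Psi_s^n(\chi_j),\qquad\lambda_j=\int_s^t\chi_j(a(u))\dd u .
\]
Since $\chi_j\ge0$ and $\sum_j\chi_j^2\ge1/2$, dropping the cross terms gives $\sum_j\hat\lambda_j^2\ge c\Delta$ for any data. On the other hand, $\lambda_j\le C\Delta^2$ and $\sum_j\lambda_j=t-s$, so $\sum_j\lambda_j^2\le C\Delta^2$. The Paley--Zygmund inequality, applied conditionally on $X$, yields
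\[
\PP\big(|Z^n_{s,t}(h_n)|\ge c\sqrt{n\Delta^2}\big)\ge c .
\]
Choose $n_k\uparrow\infty$ with $n_k\Delta_{n_k}^2\ge16^k$, and set $g=\sum_k2^{-k}\xi_kh_{n_k}$. Every realisation of $g$ is bounded and continuous. By \eqref{sign}, $\PP(|Z^{n_k}_{s,t}(g)|\ge c2^k)\ge c/2$ for all $k$. If tightness held for every realisation, these probabilities would tend to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $U_0=\hat a-\E\hat a$ and $\tilde Z^n(f)=\eps^{-1}\int_s^t[f(a+U_0)-f(a)]\dd u$. For a bounded $\beta$-H\"older function $f$, \eqref{var} gives
\begin{equation}\label{debias}
|Z^n_{s,t}(f)-\tilde Z^n(f)|\le C_f\,\eps^{-1}(\Delta+\eps^2)^\beta\to0 .
\end{equation}
We claim that for $f\in\mathcal C^1$ and $\Delta\le h\le1$,
\begin{equation}\label{interp}
\E|\tilde Z^n(f)|\le C\big(h^{1/2}\|f'\|_\infty+h^{-1/2}\|f\|_\infty\big).
\end{equation}
Put $V(u)=h^{-1}\int_u^{u+h}U_0(v)\dd v$. By \eqref{var}, we have $\E|V|\le C\eps$, $\E|V'|\le C\eps h^{-1/2}$ and $\E|U_0-V|\le C\eps h^{1/2}$. Replacing $U_0$ by $V$ therefore costs at most the first term in \eqref{interp}. If $F'=f$, then almost everywhere
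\[
f(a+V)-f(a)=\phi^{-1}f(a+V)V'-\phi^{-1}\big(F(a+V)-F(a)\big)' .
\]
Integrate the last term by parts and use $|F(a+V)-F(a)|\le\|f\|_\infty|V|$. This proves \eqref{interp}.

Let $g_j$ be a mollification of $g$ at scale $2^{-j}$, so that $\|g-g_j\|_\infty\le C2^{-j\beta}$ and $\|g_j'\|_\infty\le C2^{j(1-\beta)}$. Let $j_n$ be the largest $j$ with $2^{-j}\ge\Delta$. Apply \eqref{interp} to $g_{j+1}-g_j$ with $h=2^{-j}$ for $k\le j<j_n$, and bound $g-g_{j_n}$ uniformly. We obtain
\[
\E|\tilde Z^n(g-g_k)|\le C\sum_{j\ge k}2^{-j(\beta-1/2)}+C\eps^{-1}\Delta^\beta .
\]
Together with \eqref{debias} and \eqref{Zbound}, this shows that $g$ is approximable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Since $X$ is integer-valued,
\[
S\hat a(l\Delta)\in\mathbb Z+\bar X_n(X_S-X_{l\Delta}).
\]
With probability at least $e^{-2\nu(\R)a(0)t}$, no atom of $L$ enters or leaves the trawl during $[0,t]$. On that event $e^{2\pi iS\hat a(u)}$ does not depend on $u\in[0,t]$. In contrast, $\int_s^te^{2\pi iSa(u)}\dd u=\OO(1/S)$, by an integration by parts. Hence one of the functions $\cos(2\pi Sx)$ and $\sin(2\pi Sx)$, which we call $h_n$, satisfies $\PP(|Z^n_{s,t}(h_n)|\ge c\sqrt S)\ge c$.

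Choose $n_k\uparrow\infty$ such that $S_k=n_k\Delta_{n_k}$ satisfies $S_{k+1}\ge2S_k$. Set
\[
g=\sum_{k\ge1}\xi_k\,d_k\,S_k^{-1/2}h_{n_k},
\]
where either $d_k=k$ or $d_k=1$. By \eqref{sign}, $\PP(|Z^{n_k}_{s,t}(g)|\ge cd_k)\ge c/2$. Also, $\sum_kS_k^{-\beta}\min(1,S_k|x|)\le C_\beta|x|^\beta$ for $0<\beta<1$.

If $d_k=k$, every realisation of $g$ is H\"older of every exponent below $1/2$. As in the proof of Theorem \ref{T2}, tightness fails for some realisation. If $d_k=1$, every realisation is $\frac12$-H\"older and $\|g\|_\infty\le CS_1^{-1/2}$. Were \eqref{CLT} true for all of them, Fatou's lemma and \eqref{Zbound} would give
\[
c/2\le\PP(|Z_{s,t}(g)|\ge c)\le C/S_1 .
\]
This is false once $n_1$ is large enough.
\end{proof}

\subsection{Local expansions at two lags}

From now on Assumption \ref{A2} holds and $n\Delta^2$ is bounded, that is, $\Delta\le C\eps^2$. Fix $I=[t_-,t_+]\subset(0,\infty)$ and let $I_n=I\cap\Delta\mathbb Z$. For $s<t$ in $I_n$ put $U=\hat a-a$ and
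\[
\tau=t-s,\qquad\eta=\frac\eps{\sqrt\tau},\qquad W=\Big(\frac{U(s)}\eps,\ \frac{U(t)-U(s)}{\eps\sqrt\tau}\Big).
\]
Note that $\eps\le C\eta$. Up to an additive constant,
\begin{equation}\label{thetaW}
\theta\cdot W=Q(K),\qquad K=\eps\theta_1K_s+\eta\theta_2(K_t-K_s).
\end{equation}
Let $P_r$ be the homogeneous polynomial for which $r!P_r(\theta)$ is the $r$th cumulant of $\theta\cdot W$. Expand this cumulant by multilinearity, and apply Lemma \ref{L1} with $K_t-K_s$ in the first position whenever it occurs. Since $S=\eps^{-2}$ and $S\tau=\eta^{-2}$, Lemma \ref{L2} gives, for unit vectors $\theta$,
\begin{equation}\label{Pr}
|P_1(\theta)|\le C\eta,\qquad|P_r(\theta)|\le(Cr^3)^r\eta^{r-2},\quad r\ge2 .
\end{equation}

We need more precise information up to order four. Let $Sc_{jk}$ be the joint cumulant of $j$ copies of $Q(K_s)$ and $k$ copies of $Q(K_t-K_s)$. The next lemma is proved in the appendix.

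\begin{lemma}\label{L3}
For $2\le j+k\le4$ there are Lipschitz functions $F_{jk}$ on $\{(s,t)\in I^2:s\le t\}$, not depending on $n$, such that
\[
c_{j0}=F_{j0}(s)+\OO(\eps^2),\qquad c_{jk}=\tau F_{jk}(s,t)+\OO(\eps^2),\quad k\ge1 .
\]
For $c_{02}$ the error is $\OO(\eps^2\tau)$. If $j+k=2$, then $F_{jk}$ is of class $\mathcal C^2$. The matrices
\[
\Gamma(s,t)=\begin{pmatrix}F_{20}&\sqrt\tau F_{11}\\\sqrt\tau F_{11}&F_{02}\end{pmatrix}
\]
are uniformly positive definite.
\end{lemma}

In particular, the covariance matrix $\Gamma$ of $W$ equals $\Gamma(s,t)+\OO(\eps\eta)$, and it is uniformly positive definite for small $\eta$. The second part of Assumption \ref{A2} enters only through the following lemma.

\begin{lemma}\label{L4}
There are events $\Omega_{s,t}$ with $\PP(\Omega_{s,t}^c)\le2e^{-c/\eta^2}$ and the following property. For every $M$ there is $\eta_M>0$ such that, if $\eta\le\eta_M$,
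\[
|\E(\one_{\Omega_{s,t}}e^{i\theta\cdot W})|\le C_M\jb\theta^{-M},\qquad\theta\in\R^2 .
\]
If $b>0$, the event $\Omega_{s,t}$ can be taken to be the whole space.
\end{lemma}

\begin{proof}
Only the law of $X$ matters, so we may split $L$ into independent parts. We use Bernoulli's inequality in the form $(1+x/N)^N\ge(1+x/M)^M$ for $N\ge M$ and $x\ge0$.

\textbf{Case $b>0$.} Write $\tilde L=bL_1+L_2$, where $L_1$ is a standard Gaussian basis independent of $L_2$. Diagonalise the kernel in \eqref{thetaW} as $K=\sum_j\lambda_j\,e_j\otimes e_j$ in $L^2(m)$. Then $Q(K)=\sum_j\lambda_j(bL_1(e_j)+L_2(e_j))^2$. Conditioning on $L_2$ gives
\[
|\E e^{i\theta\cdot W}|\le\prod_j(1+4b^4\lambda_j^2)^{-1/4}.
\]
The kernel does not depend on the seed. For the standard Gaussian seed, the second and fourth cumulants of $Q(K)$ are $2\sum\lambda_j^2$ and $48\sum\lambda_j^4$. Lemma \ref{L3} and \eqref{Pr}, applied to that seed, give $\sum\lambda_j^2\ge c|\theta|^2$ and $\max\lambda_j^2\le C\eta|\theta|^2$. By the concavity of $\log(1+x)$, the product is at most $(1+c\eta|\theta|^2)^{-c/\eta}$. Bernoulli's inequality finishes this case.

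\textbf{Case $b=0$.} Write $L=L_1+L_2$ with independent parts and $L_1=\sum_ix_i\delta_{\omega_i}$. Here $(\omega_i)$ is a Poisson process with intensity $cm$, and the marks $x_i$ are independent and uniform on a compact interval. For such a mark $x$,
\begin{equation}\label{vdc}
\sup_{\mu\in\R}|\E e^{i(\lambda x^2+\mu x)}|\le(1+\lambda^2)^{-c}.
\end{equation}
For $|\lambda|$ above some $C_0$, this follows from van der Corput's bound $C|\lambda|^{-1/2}$. For $|\lambda|\le C_0$, let $p(x)=\lambda x^2+\mu x+\vartheta$, with $\vartheta$ chosen so that $\E e^{ip(x)}\ge0$. The second difference of $p$ with step $h$ is $2\lambda h^2$, whence
\[
|e^{2i\lambda h^2}-1|\le|e^{ip(y)}-1|+2|e^{ip(y+h)}-1|+|e^{ip(y+2h)}-1| .
\]
Fix a small $h$, square, and integrate over $y$. We get $c\lambda^2\le\E|e^{ip(x)}-1|^2=2(1-\E e^{ip(x)})$, which proves \eqref{vdc}.

Let $\ell=2t_++6$ and $d(\omega)=[\omega^-]_n-[\omega^+]_n$. For $1\le k\le S/\ell-2$, let box $k$ consist of those $\omega$ with $\omega^+\in[k\ell,k\ell+1]$ and
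\[
d(\omega)\in(t_+,t_++1]\ \text{ if $k$ is even},\qquad d(\omega)\in(s,t]\ \text{ if $k$ is odd}.
\]
The boxes are disjoint. Even boxes have measure at least $c$, and odd boxes at least $c\tau$. Let $\Omega_{s,t}$ be the event that at least $c'S$ even boxes and at least $c'S\tau$ odd boxes contain a point $\omega_i$. For small $c'$, Chernoff's bound gives the stated probability.

Select the earliest point in each occupied box. Condition on $L_2$, on all locations, and on the marks of the unselected points. A selected point is outside the trawl during $[0,t_+]$ and at time $S$. Thus $y_0=y_l=y_n$ at such a point for $l\Delta\le t_+$, and $K_s^1$ and $K_t^1$ vanish on all pairs of selected points. The boxes are so far apart that $K_s^0$ and $K_t^0$ vanish on pairs of distinct selected points. Finally, $K_u^0(\omega,\omega)=\one\{d(\omega)>u\}$ at a selected point.

Hence $Q(K)$ is a constant plus $\sum(\lambda_ix_i^2+\mu_ix_i)$, the sum being over the selected points. The coefficient $\lambda_i$ is $\eps\theta_1$ in even boxes and $\eps\theta_1-\eta\theta_2$ in odd boxes. By \eqref{vdc},
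\[
|\E(\one_{\Omega_{s,t}}e^{i\theta\cdot W})|\le(1+\eps^2\theta_1^2)^{-c/\eps^2}\big(1+\eta^2(\sqrt\tau\theta_1-\theta_2)^2\big)^{-c/\eta^2},
\]
and Bernoulli's inequality applies again.
\end{proof}

\begin{lemma}\label{L5}
There is $\eta_*\in(0,1]$ such that, for $\eta\le\eta_*$, the measure $\PP(\Omega_{s,t}\cap\{W\in\cdot\})$ has a continuous density $q_{s,t}$. With $P=P_1+P_3+P_4$, we have for every $M$
\[
q_{s,t}(w)=\big[1+P+\tfrac12P^2\big](-\partial)\,\nn_\Gamma(w)+\OO(\eta^3\jb w^{-M}).
\]
In particular, $q_{s,t}(w)\le C_M\jb w^{-M}$.
\end{lemma}

\begin{proof}
Let $N$ be the largest even integer below $\eta^{-1/20}$. For a unit vector $\theta$, set $f(z)=\exp\sum_{r\le N}P_r(\theta)z^r$. For complex $|z|\le\sqrt N$ and $3\le r\le N$, \eqref{Pr} gives
\[
|P_r(\theta)z^r|\le(CN^{7/2}\eta^{1/3})^r .
\]
So for small $\eta$ the terms with $r\ne2$ have total modulus at most $1$, and $|f|\le e^{CN}$ on this disc. By Cauchy's estimate, the $k$th Taylor coefficient of $f$ is at most $e^{CN}N^{-k/2}$ in modulus. For $k\le N$ this coefficient equals $\E(\theta\cdot W)^k/k!$. Comparing both functions with their common Taylor polynomial of degree $N-1$, we get for real $|u|\le N^{1/4}$
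\[
|\E e^{iu\theta\cdot W}-f(iu)|\le3e^{CN}N^{-N/4}=\OO(\eta^7).
\]
In the same range, \eqref{Pr} gives $\sum_{8\le r\le N}|P_r(\theta)u^r|\le C\eta^6|u|^8$. Let $\tilde P=P_1+P_3+\dots+P_7$ and $\mathcal P=\sum_{j=0}^5\tilde P^j/j!$. Then, for $|\zeta|\le N^{1/4}$,
\[
\E(\one_{\Omega_{s,t}}e^{i\zeta\cdot W})=e^{-\zeta^\top\Gamma\zeta/2}\big(\mathcal P(i\zeta)+\OO(\eta^6\jb\zeta^{42})\big)+\OO(\eta^7).
\]
For $|\zeta|>N^{1/4}$ we use Lemma \ref{L4} with $M=500$, which makes the integral over that region $\OO(\eta^6)$. Fourier inversion shows that $q=q_{s,t}$ exists, that it is uniformly bounded and uniformly Lipschitz, and that
\[
|q-\mathcal P(-\partial)\nn_\Gamma|\le C\eta^6 .
\]
By the Lipschitz bound, $q\ge q(w)/2$ on a disc of radius $cq(w)$ around $w$. Hence $q(w)^3\jb w^{6M}\le C_M\E\jb W^{6M}$, which is bounded by \eqref{Pr}. Therefore we also have $|q-\mathcal P(-\partial)\nn_\Gamma|\le C_M\jb w^{-2M}$. Take the geometric mean of the two bounds, and note that $\mathcal P-(1+P+P^2/2)$ has coefficients $\OO(\eta^3)$.
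\end{proof}

The case of one lag follows. Given $s\in I_n$, enlarge $I$, choose $t$ with $1\le t-s\le2$, put $\Omega_s=\Omega_{s,t}$, and integrate out $w_2$. This gives the same expansion for $U(s)/\eps$, with $\eps$ in place of $\eta$. In particular, $\PP(\Omega_s^c)\le2e^{-cS}$, and the density $p_s$ of $\PP(\Omega_s\cap\{\hat a(s)\in\cdot\})$ satisfies
\begin{equation}\label{onepoint}
p_s(x)\le C_M\,\eps^{-1}\jb{(x-a(s))/\eps}^{-M}.
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

Let $p_{s,t}$ be the density of $\PP(\Omega_{s,t}\cap\{(\hat a(s),\hat a(t))\in\cdot\})$, which exists for $\tau\ge\tau_*:=\eps^2/\eta_*^2$. Define
\[
H_1(x)=\Delta\sum_{s\in I_n}p_s(x),\qquad H_2(x,y)=\Delta^2\sum_{s,t\in I_n,\ t-s\ge\tau_*}p_{s,t}(x,y).
\]
Let $J$ be a compact interval in the interior of $a(I)$, and let $\rho(x)=1/\phi(a^{-1}(x))$ be the occupation density of $a$. The next lemma is the central step.

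\begin{lemma}\label{L6}
Uniformly in $x,y\in J$,
\[
H_1(x)=\rho(x)+\OO(\eps^2),\qquad H_2(x,y)=\rho(x)\rho(y)\one_{y<x}+\OO(\kappa(x-y)),
\]
where $\kappa(r)=\eps^2|r|^{-1/2}+(1+|r|/\eps^2)^{-3/2}$.
\end{lemma}

What matters is that $\kappa$ has integral $\OO(\eps^2)$ over bounded sets. A term of size $\eps^2/|r|$ would cost a logarithm. Such terms occur in the expansion, and Step 4 shows that they cancel.

\begin{proof}
Write $x=a(s_0)$, $y=a(t_0)$ and $\tau_0=t_0-s_0$. Then $\tau_0$ has the sign and the order of magnitude of $x-y$.

\textbf{Step 1: Localisation.} We have $p_{s,t}(x,y)=\eps^{-2}\tau^{-1/2}q_{s,t}(w)$, where
\[
\eps w_1=\int_{s_0}^s\phi,\qquad\eps\sqrt\tau\,w_2=\int_{t_0}^t\phi-\int_{s_0}^s\phi=\tau\bar\phi(s,t)-\tau_0\bar\phi(s_0,t_0).
\]
Here $\bar\phi(s,t)$ is the mean of $\phi$ between $s$ and $t$, which is Lipschitz and bounded below. It follows first that $|s-s_0|+|t-t_0|\le C\eps|w|$, and then that $|\tau-\tau_0|\le C\eps\sqrt\tau|w|$. By Lemma \ref{L5},
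\begin{equation}\label{apriori}
p_{s,t}(x,y)\le\frac{C_M}{\eps^2\sqrt\tau}\jb{\frac{s-s_0}\eps}^{-M}\jb{\frac{\tau-\tau_0}{\eps\sqrt\tau}}^{-M}.
\end{equation}
Unless $\tau_0/2\le\tau\le2\tau_0$, we have $|\tau-\tau_0|\ge(\tau+|\tau_0|)/3$. Sum over $s$, and use $\tau\ge\eps^2$ and $M=5$. The terms outside that range contribute to $H_2$ at most
\[
C\frac\Delta{\eps^2}\sum_{\tau\in\Delta\mathbb Z,\ \tau>0}\Big(1+\frac{\tau+|\tau_0|}{\eps^2}\Big)^{-5/2}\le C\Big(1+\frac{|\tau_0|}{\eps^2}\Big)^{-3/2}.
\]
This settles the case $\tau_0\le0$. If $0<\tau_0\le C_1\eps^2$ for a fixed $C_1$, the remaining terms contribute $\OO(1)$, while $\kappa(x-y)\ge c$. So we may assume that $\eta_0=\eps/\sqrt{\tau_0}$ is as small as we please. It then suffices to prove the claim with the error
\[
\epsilon_0:=\eps\eta_0+\eta_0^3\le C\kappa(x-y).
\]
Note that $\eps\le C\eta_0$, so $\eps^2\le C\epsilon_0$.

Write $s=s_0+\eps u_1$ and $\tau=\tau_0(1+\eta_0u_2)$, so that $t=t_0+\eps(u_1+\sqrt{\tau_0}\,u_2)$. The point $u=(u_1,u_2)$ runs over a shifted rectangular lattice with mesh $\OO(\eta_0)$ and cell area $\mathfrak a=\Delta^2/(\eps^2\sqrt{\tau_0})$. By \eqref{apriori}, the remaining terms with $|u|>\eta_0^{-1/4}$ contribute $\OO(\eta_0^3)$. Every lattice point with $|u|\le\eta_0^{-1/4}$ occurs in $H_2$, since $s_0$ and $t_0$ stay away from the ends of $I$. From now on we consider only these points.

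We also normalise the second coordinates of $W$ and $w$ by $\sqrt{\tau_0}$ instead of $\sqrt\tau$, keeping the notation. Lemma \ref{L5} is unaffected by this bounded linear change. We must show that $\mathfrak a\sum_uq_{s,t}(w)=\rho(x)\rho(y)+\OO(\epsilon_0)$.

\textbf{Step 2: The argument $w$.} Define $v=Au$ by
\[
v_1=\phi(s_0)u_1,\qquad v_2=\phi(t_0)u_2+\frac{\phi(t_0)-\phi(s_0)}{\sqrt{\tau_0}}u_1 .
\]
Both $A$ and $A^{-1}$ are bounded, and $1/\det A=\rho(x)\rho(y)$. By Taylor's formula,
\begin{align*}
w_1&=v_1+\tfrac\eps2\phi'(s_0)u_1^2+\OO(\eps^2|u|^3),\\
w_2&=v_2+\frac\eps{2\sqrt{\tau_0}}\big[\phi'(t_0)(u_1+\sqrt{\tau_0}\,u_2)^2-\phi'(s_0)u_1^2\big]+\OO(\eps\eta_0|u|^3).
\end{align*}
Thus, up to $\OO(\epsilon_0|v|^3)$, each coordinate of $w-v$ is a quadratic form in $v$ with coefficients $\OO(\eps)$. Moreover, $\eta_0u_2$ equals $\eta_0v_2/\phi(t_0)$ plus a multiple of $v_1$ with coefficient $\OO(\eps)$.

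\textbf{Step 3: The cumulants.} In this step a \emph{constant} is a quantity that does not depend on $u$, and we neglect errors $\OO(\epsilon_0\jb v^3)$. The mean of $W$ is $(\eps\mu_n(s),\eta_0(\mu_n(t)-\mu_n(s)))$. By Lemma \ref{L2} we may replace $(s,t)$ by $(s_0,t_0)$, which leaves a constant of size $\OO(\eps)$. By Lemma \ref{L3}, the cumulant of $W$ of order $(j,k)$ is
\[
\eps^{j-2}\big(F_{j0}(s)+\OO(\eps^2)\big)\ \text{ if }k=0,\qquad
\eps^j\eta_0^{k-2}\big((1+\eta_0u_2)F_{jk}(s,t)+\OO(\eta_0^2)\big)\ \text{ if }k\ge1 .
\]
For $(j,k)=(0,2)$, the term $\OO(\eta_0^2)$ is replaced by $\OO(\eps^2)$. Expanding $F_{jk}$ around $(s_0,t_0)$ gives the following.
\begin{itemize}
\item Let $\Gamma_0=\Gamma(s_0,t_0)$. Each entry of $\Gamma-\Gamma_0$ is a linear form in $v$ with coefficients $\OO(\eps)$, except that the second diagonal entry has an extra term $c_1\eta_0v_2$.
\item The cumulants of orders $(3,0)$, $(2,1)$ and $(1,2)$ are constants of size $\OO(\eps)$. The one of order $(0,3)$ is $c_2\eta_0+c_3\eta_0^2v_2$.
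\item The cumulant of order $(0,4)$ is $c_4\eta_0^2$. The other fourth cumulants are negligible.
\end{itemize}
Here $c_1,\dots,c_4$ are bounded constants. Consider the following polynomial in $z\in\R^2$:
\[
D(z)=P(z)+\tfrac12z^\top(\Gamma-\Gamma_0)z-(w-v)\cdot z .
\]
We have shown that, up to coefficients $\OO(\epsilon_0\jb v^3)$, it equals $\eps D_1+D_2$. The polynomial $D_1$ in $(v,z)$ has bounded coefficients and only monomials of odd total degree, and
\[
D_2=\eta_0\Big(\frac{c_1}2v_2z_2^2+\frac{c_2}6z_2^3\Big)+\eta_0^2\Big(\frac{c_3}6v_2z_2^3+\frac{c_4}{24}z_2^4\Big).
\]

\textbf{Step 4: Cancellation.} Both $\Gamma-\Gamma_0$ and $w-v$ are $\OO(\eta_0\jb v^2)$, which is small on our set of lattice points. Apply Taylor's formula to $\nn_\Gamma(w)$ and its derivatives along the segment from $(\Gamma_0,v)$ to $(\Gamma,w)$. By the heat equation, differentiation along this segment acts as $(D-P)(-\partial)$. Lemma \ref{L5} therefore gives
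\[
q_{s,t}(w)=\big[1+D+\tfrac12D^2\big](-\partial)\,\nn_{\Gamma_0}(v)+\OO(\eta_0^3\jb v^{-3}),
\]
where a monomial $v^\alpha z^\gamma$ acts as $v^\alpha(-\partial)^\gamma$. The terms of $D^2$ that involve $\eps D_1$ have coefficients $\OO(\eps\eta_0)$. Hence $q_{s,t}(w)=f(v)+\OO(\epsilon_0\jb v^{-3})$, where
\[
f(v)=\big[1+\eps D_1+D_2+\tfrac12D_2^2\big](v,-\partial)\,\nn_{\Gamma_0}(v).
\]
The integral $\int v^\alpha\partial^\gamma\nn_{\Gamma_0}(v)\dd v$ vanishes by symmetry if $|\alpha|+|\gamma|$ is odd. It vanishes by integration by parts if $\gamma_2>\alpha_2$. The first case covers every monomial of $D_1$, and the second covers every monomial of $D_2$ and of $D_2^2$. Therefore $\int f=1$.

The function $f$ has uniformly bounded Schwartz seminorms, and the lattice has mesh $\OO(\eta_0)$. Extending the sum to the whole lattice and using Poisson summation, we obtain
\[
\mathfrak a\sum_uq_{s,t}(w)=\int f(Au)\dd u+\OO(\epsilon_0)=\rho(x)\rho(y)+\OO(\epsilon_0).
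\]

For $H_1$, repeat the computation without the second coordinate and with $\eps$ in place of $\eta_0$, localising by \eqref{onepoint}. Then $D_2$ is absent, $A=\phi(s_0)$, and the error is $\OO(\eps^2)$.
\end{proof}

\begin{lemma}\label{L7}
Let $g$ be a bounded Borel function that vanishes outside $J$. Put $F_n(g)=\Delta\sum_{s\in I_n}g(\hat a(s))$ and $F(g)=\int g\rho$. Then
\[
\limsup_n\eps^{-2}\,\E\big(F_n(g)-F(g)\big)^2\le C\|g\|_4^2,
\]
with $C$ independent of $g$. If $b>0$, this holds with $\|g\|_2$ in place of $\|g\|_4$, for every square integrable Borel $g$ that vanishes outside $J$.
\end{lemma}

\begin{proof}
Let $N_r=(\Delta\sum_{s\in I_n}\E|g(\hat a(s))|^r)^{1/r}$. Lemma \ref{L6} and the bound on $\PP(\Omega_s^c)$ give
\[
N_r\le C\|g\|_r+\oo(1),\qquad\E F_n(g)=F(g)+\OO(\eps^2\|g\|_1)+\oo(\eps^2).
\]
Expand $\E F_n(g)^2$ as a double sum over lags. By the Cauchy--Schwarz inequality, the pairs with $|t-s|<\tau_*$ contribute at most $C(\tau_*+\Delta)N_2^2\le C\eps^2N_2^2$. By H\"older's inequality, the other pairs contribute on the events $\Omega_{s,t}^c$ at most
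\[
C\Delta\sum_{\tau\in\Delta\mathbb Z,\ \tau>0}e^{-c\tau/\eps^2}N_4^2\le C\eps^2N_4^2 .
\]
What is left is $2\iint g(x)g(y)H_2(x,y)\dd x\dd y$. By Lemma \ref{L6} and Young's inequality, it equals $F(g)^2+\OO(\eps^2\|g\|_2^2)$. Combining this with the formula for the mean proves the first claim. If $b>0$ there are no exceptional events, so $N_4$ and the $\oo(\cdot)$ terms do not appear.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We show that $g$ is approximable.

\textbf{Part 1.} Take $I=[s/2,t+1]$ and $J=[a(t),a(s)]$. Choose $g_k\in\mathcal C_c^\infty$ that converge to $g$ in $L^4(J)$ and agree with $g$ at $a(s)$ and $a(t)$. Then $\E Z_{s,t}(g-g_k)^2\to0$ by \eqref{Zbound}. Fix $k$ and put $h=g-g_k$. We have $\int_s^th(a(u))\dd u=F(h\one_J)$, and
\[
\Psi_t^n(h)-\Psi_s^n(h)-F_n(h\one_J)=\Delta\sum_{u\in I_n}h(\hat a(u))\big(\one\{[s]_n\le u<[t]_n\}-\one_J(\hat a(u))\big).
\]
Suppose that $\hat a(u)=x$ and that the two indicators differ. Then, for $e=s$ or $e=t$, the level $a(e)$ lies between $x$ and $a(u)$ up to $\OO(\Delta)$. This means that
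\[
|x-a(e)|+|a(u)-a(e)|\le|x-a(u)|+C\Delta .
\]
By \eqref{onepoint} with $M=4$, we then have $p_u(x)\le C\eps^{-1}\jb{(x-a(e))/\eps}^{-2}\jb{(u-e)/\eps}^{-2}$. So the $L^1(\PP)$ norm of the sum is at most
\[
C\sum_{e=s,t}\int|h(x)|\jb{(x-a(e))/\eps}^{-2}\dd x+\OO(e^{-cS}).
\]
This is $\oo(\eps)$, because $a(e)$ is a Lebesgue point of $h$ and $h(a(e))=0$. Lemma \ref{L7} now gives
\[
\limsup_n\E|Z^n_{s,t}(g-g_k)|\le C\|(g-g_k)\one_J\|_4,
\]
which tends to zero as $k\to\infty$. If $b>0$ and $g$ is square integrable, the same argument applies with $L^2$ in place of $L^4$ and without the exponential term.

\textbf{Part 2.} Using a smooth cut-off around $a(0)$, write $g=g^{(1)}+g^{(2)}$, where $g^{(1)}$ is bounded and $\beta$-H\"older on $\R$ and $g^{(2)}$ vanishes near $a(0)$. We may take $\beta\le1$. Since $n\Delta^{1+2\beta}\to0$, the proof of Theorem \ref{T3} shows that $g^{(1)}$ is approximable on $[0,t]$.

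Choose $s\in(0,t)$ so small that $g^{(2)}$ vanishes on a neighbourhood of $[a(s),a(0)]$. By Part 1, $g^{(2)}$ is approximable on $[s,t]$, and the $g_k$ can be chosen to vanish on a neighbourhood of $[a(s),a(0)]$ too. Then $Z_{0,s}(g^{(2)}-g_k)=0$. By \eqref{var} and Chebyshev's inequality, $\E|Z^n_{0,s}(g^{(2)}-g_k)|=\OO(\eps)$ for each $k$. Hence $g^{(2)}$ is approximable on $[0,t]$, and so is $g$.
\end{proof}

\appendix
\section{Approximations of the Cumulants}

\begin{proof}[Proof of Lemma \ref{L3}]
By Lemmas \ref{L1} and \ref{L2}, dropping the kernels $K^1$ changes $Sc_{jk}$ by $\OO(1)$ and $Sc_{02}$ by $\OO(\tau)$. Insert the definition of $K^0$ into \eqref{diagram} and expand the sums over the signs. Each block $B$ carries two variables $\omega_B^\pm$ and the weight $\phi(\omega_B^--\omega_B^+)$. If one of the two occurs in no indicator, we integrate it out and get the factor $a(0)$.

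We are left with a finite linear combination, with coefficients independent of $n$, $s$ and $t$, of integrals
\[
\mathcal I_n=\int_{[0,S)^V}\prod_ew_e\,\dd x .
\]
Each of them belongs to a connected multigraph with vertex set $V$. An edge $e$ between the variables $x$ and $x'$ has one of the weights
\[
\text{(i) }\one\{|[x]_n-[x']_n|\le s\},\qquad\text{(ii) }\one\{s<|[x]_n-[x']_n|\le t\},\qquad\text{(iii) }\phi(x'-x).
\]
There are $j$ edges of type (i) and $k$ of type (ii). The edges of type (iii) are pairwise disjoint and are not loops. A loop has weight $1$ if it is of type (i) and $0$ if it is of type (ii), so we may assume that there are no loops.

All weights are bounded. The integral of $(1+|x-x'|)w_e$ over either variable is bounded, and it is $\OO(\tau)$ for type (ii). For type (iii) this uses only $\int r\phi(r)\dd r=\int a<\infty$, which is why long memory does no harm. As in Lemma \ref{L1}, we estimate integrals along a spanning tree. The tree can be chosen to contain any given edge, or any two given non-parallel edges.

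\textbf{Discretisation and boundary errors.} Removing $[\cdot]_n$ changes a weight only where $|x-x'|$ is within $\Delta$ of $s$ or $t$. Do this one edge at a time, with a tree through that edge. The total error is $\OO(S\Delta)=\OO(1)$. The integrand is now translation invariant. Pinning one vertex at $0$, the integral becomes
\[
\int_{\R^{|V|-1}}(S-\operatorname{diam}x)^+\prod_ew_e\,\dd x=S\,\mathcal I(s,t)+\OO(1),\qquad\mathcal I(s,t):=\int_{\R^{|V|-1}}\prod_ew_e\,\dd x,
\]
because the diameter is at most the total length of the tree edges. Thus $\mathcal I_n/S=\mathcal I(s,t)+\OO(\eps^2)$.

\textbf{The case $(j,k)=(0,2)$.} If the two edges of type (ii) are not parallel, we use a tree containing both, and both errors gain a factor $\tau$. If they are parallel, there are only two vertices. The integrand is then a weight of type (ii), possibly multiplied by $\phi(x'-x)$. Let $x$ be at distance more than $t_++1$ from the ends of $[0,S]$. The admissible values of $x'-x$ form two intervals of length exactly $\tau$, shifted by at most $\Delta$ from $\pm(s,t]$. Since $\phi$ is Lipschitz away from $0$, we get $\mathcal I_n=S\,\mathcal I(s,t)+\OO(S\tau\Delta+\tau)$. In both cases $\mathcal I_n/S=\mathcal I(s,t)+\OO(\eps^2\tau)$.

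\textbf{Lipschitz continuity.} Let $k\ge1$. Choose an edge of type (ii), and put its ends at $0$ and $\pm(s+\vartheta\tau)$ with $\vartheta\in(0,1)$. The Jacobian is $\tau$. So $\mathcal I/\tau$ is a sum over the two signs of an integral over $\vartheta$ and the other vertices.

An edge parallel to the chosen one has weight $0$, $1$ or $\phi(s+\vartheta\tau)$, which is Lipschitz in $(s,t)$. Any other edge has a free end. When $(s,t)$ moves to $(s',t')$, the weight of such an edge, as a function of that end, changes in $L^1$ by $\OO(|s-s'|+|t-t'|)$. This holds because $\phi$ and indicators of intervals have bounded variation on $\R$. Change one edge at a time, using a tree through the chosen edge and, if it is not parallel, through the changed edge. This shows that $\mathcal I/\tau$ is Lipschitz, and it extends to $s=t$. For $k=0$ the same argument applies to $\mathcal I$, with one pinned vertex.

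\textbf{Second cumulants.} The same procedure applies to $S^{-1}\mathrm{Cov}(Q(K_s^0),Q(K_t^0))$, and we compute its limiting value. The partition with one block gives
\[
\KK_4\int\one_{r>s}\one_{r>t}\,\phi(r)\dd r=\KK_4\,a(s\vee t).
\]
Let $\gamma=2a(0)\delta_0-\phi(|x|)\dd x$, which is the distributional derivative of $a_o$. Put $\alpha_s=\one_{[-s,s]}*\gamma=a_o(\cdot+s)-a_o(\cdot-s)$. The two connected pairings together give
\[
\tfrac12\big(\one_{[-s,s]}*\gamma*\one_{[-t,t]}*\gamma\big)(0)=\tfrac12\int\alpha_s\alpha_t\,\dd x=R(t-s)-R(t+s).
\]
The total is $\Sigma_a(s,t)$. Hence $F_{20}=\Sigma_a(s,s)$, and
\[
\tau F_{11}=\Sigma_a(s,t)-\Sigma_a(s,s),\qquad\tau F_{02}=\Sigma_a(t,t)-2\Sigma_a(s,t)+\Sigma_a(s,s).
\]
On $\{s\le t\}$ the function $\Sigma_a$ is of class $\mathcal C^3$, and the two right-hand sides vanish on the diagonal. So $F_{20}$, $F_{11}$ and $F_{02}$ are of class $\mathcal C^2$.

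For $s<t$, the matrix $\Gamma(s,t)$ is the covariance of $(\G_s,(\G_t-\G_s)/\sqrt\tau)$. The function $\alpha_s$ jumps exactly at $\pm s$, so $\alpha_s$ and $\alpha_t$ are linearly independent in $L^2$. Since $\KK_4a(s\vee t)$ is itself a covariance, $\Gamma(s,t)$ is positive definite. For $s=t$ the matrix is diagonal. Its entries are $\Sigma_a(s,s)>0$ and, by \eqref{wiener}, $4a(0)^2+\KK_4\phi(s)>0$. Continuity and compactness complete the proof.
\end{proof}

\end{document}
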